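\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\newcommand{\EE}{\mathbb{E}}

\title{Distributed Agnostic Boosting without Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Balcan and Chau showed that a $\beta$-weak agnostic learner can be boosted on distributed data to error $\frac{2\,\mathrm{opt}}{1/2-\beta}+\epsilon$, with communication logarithmic in $1/\epsilon$. We give a short proof of this guarantee using a simpler algorithm. The weight of an example depends only on the predictions made on that example, and the analysis is one telescoping sum. No Bregman projection, distributed median computation or knowledge of $\mathrm{opt}$ is needed. The proof covers every $\beta<1/2$ and gives smaller communication bounds.
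\end{abstract}

\section{Introduction}

When training data is held by $k$ separate entities, moving it can cost more than learning from it. For a class $H$ of VC-dimension $d$, collecting enough examples at one site to learn to accuracy $\epsilon$ takes communication polynomial in $1/\epsilon$. Balcan et al.~\cite{BBFM} used boosting to make this dependence logarithmic for noiseless data. Chen, Balcan and Chau~\cite{CBC} did the same under arbitrary noise. Given a $\beta$-weak agnostic learner, and writing $\gamma=1/2-\beta$, their main result \cite[Theorem~4]{CBC} attains error $2\err_D(H)/\gamma+\epsilon$ in $O(\log(1/\epsilon)/\gamma^2)$ rounds, each costing
\begin{equation}\label{eq:old}
O\Big(\frac{d}{\beta^2}\log\frac1\beta\Big)\text{ examples}
\quad\text{and}\quad
O\Big(kd\log^2\frac{d\log(1/\epsilon)}{\gamma\epsilon}\Big)\text{ further words.}
\end{equation}

Their proof keeps the distribution over examples \emph{smooth}, by the method of Kale~\cite{Kale} (see also~\cite{BHK,Feldman}): after each update, the weights are projected in relative entropy onto the smooth distributions. This calls for a regret bound for projected multiplicative weights, an algorithm for the projection~\cite{HW}, and a distributed version of that algorithm, which is a binary search with a distributed median computation inside. The level of smoothness is chosen according to the optimal error.

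Later work simplifies parts of this picture. Bun, Carmosino and Sorrell~\cite{BCS} project lazily, but still do so in every round. Filmus, Mehalel and Moran~\cite{FMM} give a distributed booster that avoids the projection, but its communication grows linearly with the \emph{number} of mistakes of the best hypothesis. The boosters of \cite{Servedio,Gavinsky,Feldman,BCHM} keep the weights bounded by simpler rules, with iteration bounds polynomial in $1/\epsilon$.

We show that smoothness need not be enforced at all. If all weights lie in $[0,1]$, then the examples misclassified by the best hypothesis have total weight at most their number, however concentrated the normalized distribution may be. The logarithmic number of rounds comes from \emph{starting every weight near $\epsilon$}. An example that is repeatedly misclassified then needs only $O(\log(1/\epsilon))$ rounds, for fixed $\gamma$, to reach a constant weight. Our contributions are the following.

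\begin{itemize}
\item We give a centralized booster with a short, self-contained analysis (Theorem~\ref{thm:central}). It replaces Theorems~1 and~2 of~\cite{CBC} and the regret bound behind them. Its update is local, so the projection and median protocols (their Theorem~3) are not needed.
\item We deduce the main guarantee of~\cite{CBC} for this booster, with the same error and number of rounds, and with~\eqref{eq:old} reduced to $O(d)$ examples and $O(kd)$ words (Theorem~\ref{thm:main}).
\item We obtain the stated error for every $\beta<1/2$. The sampling step of~\cite{CBC} turns $\beta$ into $2\beta$, which leaves no advantage once $\beta\ge1/4$. A second use of Theorem~\ref{thm:central} avoids this loss.
\end{itemize}

The ingredients have earlier sources. Letting an online learner choose weights in $[0,1]$, and clipping a rescaled vote, both appear in Brukhim et al.~\cite{BCHM}, whose framework is the closest to ours. Bounded weights with a constant offset per round are used in SmoothBoost~\cite{Servedio}, and logistic weights in~\cite{CSS}. The rule we run on each example is the Prod algorithm~\cite{CMS} for two experts with a very unequal prior. That device, and the two estimates with which we analyze it, are due to Even-Dar et al.~\cite{EKMW} and Sani, Neu and Lazaric~\cite{SNL}; we prove what we use. Running one booster inside another goes back to Freund~\cite{Freund}. The way the center samples examples and the final generalization step follow~\cite{BBFM,CBC}. Our new observation is that the unequal prior does the job of the projection.

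\section{Problem Setup}

We fix notation, recall two standard sampling bounds, and describe the communication model.

\subsection{Statistical learning problem}

Let $P$ be a distribution on $X\times\{-1,1\}$, and write $E_P$ for the average over $(x,y)\sim P$. A sample is identified with the uniform distribution on its entries. The symbol $\EE$ denotes expectation over random samples and the choices of an algorithm. For $g:X\to[-1,1]$ put
\[
\err_P(g)=E_P\,\frac{1-yg(x)}{2}.
\]
For binary $g$ this is the probability of a mistake. Let $H$ be a class of binary hypotheses of VC-dimension $d\ge1$, and let $\err_P(H)=\inf_{h\in H}\err_P(h)$. We write $u_+=\max(u,0)$ and $\clip(u)=\max(-1,\min(1,u))$, and set $\sign(0)=1$.

Besides Markov's and Hoeffding's inequalities, we use two textbook facts, under the usual measurability conventions.

\begin{fact}[{see \cite[Sections~3 and~4]{BBL}}]\label{fact:rad}
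There is an absolute constant $C$ such that, if $\varphi:\mathbb R\to\mathbb R$ is $\lambda$-Lipschitz and $R$ consists of $m$ independent examples from $P$, then
\[
\EE\sup_{f\in\conv(H)}\big(E_P\,\varphi(yf(x))-E_R\,\varphi(yf(x))\big)\le C\lambda\sqrt{d/m}.
\]
\end{fact}

This is the $O(\sqrt{d/m})$ bound on the Rademacher average of $H$, and hence of its convex hull, combined with symmetrization and the contraction principle.

\begin{fact}[\cite{VC,Sauer}]\label{fact:vc}
The class $H$ labels any $s$ points in at most $(s+1)^d$ ways. If a binary class $G$ labels any $2n$ points in at most $\Pi$ ways, and $S$ consists of $n$ independent examples from $P$, then for all $\alpha>0$,
\[
\Pr\Big[\sup_{g\in G}|\err_P(g)-\err_S(g)|>\alpha\Big]\le4\,\Pi\,e^{-n\alpha^2/8}.
\]
\end{fact}

\subsection{Extension to the distributed setting}

The model is that of~\cite{BBFM,CBC}. Entity $i\in[k]$ can draw examples from an arbitrary distribution $D_i$ and can talk to a \emph{center}. Error is measured under $D=\frac1k\sum_iD_i$. As in~\cite{CBC}, a number costs one word, a hypothesis in $H$ costs $O(d)$ words, and a round is a constant number of exchanges between the center and the entities.

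\medskip\noindent
\textbf{Main goal.} We want error $2\err_D(H)/(1/2-\beta)+\epsilon$ within the round and communication bounds of~\cite{CBC}. We assume $0<\epsilon\le1/3$, since a larger $\epsilon$ can be replaced by $1/3$.

\section{Distributed agnostic boosting}

The weak learning assumption is the one introduced by Ben-David, Long and Mansour~\cite{BLM} and used in~\cite{CBC}. Throughout, $0<\beta<1/2$ and $\gamma=1/2-\beta$.

\begin{definition}
A \emph{$\beta$-weak agnostic learner} maps each distribution $P$ to a hypothesis $h\in H$ satisfying $\err_P(h)\le\err_P(H)+\beta$.
\end{definition}

We call the learner only on explicitly weighted finite samples. If its outputs lie in another class of VC-dimension $O(d)$, the proofs are the same, with Facts~\ref{fact:rad} and~\ref{fact:vc} applied to that class.

\subsection{Agnostic boosting: centralized version}

Algorithm~\ref{alg:central} stores a positive number $v$ for each example and uses $v/(1+v)$ as its weight. Since we will apply it twice, we allow a base learner that returns real-valued hypotheses and loses a factor $a$ as well as an additive term $b$.

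\begin{algorithm}[ht]
\caption{Centralized agnostic boosting}
\label{alg:central}
\begin{algorithmic}
\STATE \textbf{Input:} A sample $S$, a base learner, and parameters $b,\eta\in(0,1/2)$ and $\epsilon\in(0,1/3]$.
\STATE \textbf{Initialization:} Set $T=\lceil\ln(1/\epsilon)/\eta^2\rceil$ and $v_1(z)=\epsilon$ for every $z\in S$.
\FOR{$t=1,\dots,T$}
\STATE 1. Let $D_t$ be the distribution on $S$ proportional to $w_t(z)=v_t(z)/(1+v_t(z))$.
\STATE 2. Run the base learner on $D_t$ to get $g_t:X\to[-1,1]$.
\STATE 3. For every $z=(x,y)\in S$, set
\[
v_{t+1}(z)=v_t(z)\big(1+\eta\,r_t(z)\big),\qquad\text{where}\quad r_t(z)=\frac{1-yg_t(x)}{2}-b.
\]
\ENDFOR
\STATE \textbf{Output:} The average $f=\frac1T\sum_{t=1}^Tg_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:central}
Let $a\ge0$ and $\theta=1/2-b-2\eta>0$. Suppose that in every iteration of Algorithm~\ref{alg:central},
\begin{equation}\label{eq:base}
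\err_{D_t}(g_t)\le a\,\err_{D_t}(H)+b.
\end{equation}
Then
\begin{equation}\label{eq:hinge}
\err_S(\sign f)\le E_S\Big(1-\frac{yf(x)}{2\theta}\Big)_+\le\frac{a\,\err_S(H)+\eta\epsilon}{\theta}.
\end{equation}
If \eqref{eq:base} holds in expectation conditioned on the earlier iterations, then \eqref{eq:hinge} holds in expectation.
\end{theorem}

\begin{proof}
Fix an example $z=(x,y)$ and omit it from the notation. Since $|\eta r_t|\le\eta<1/2$, we have $v_t>0$ and $0<w_t<1$. The update can be rewritten as $1+v_{t+1}=(1+v_t)(1+\eta w_tr_t)$. Taking logarithms, summing, and using $\ln(1+u)\le u$ gives
\[
\ln(1+v_{T+1})\le\epsilon+\eta\sum_tw_tr_t.
\]
In the other direction, $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, and $\ln\epsilon\ge-\eta^2T$, so
\[
\ln v_{T+1}\ge\ln\epsilon+\eta\sum_tr_t-\eta^2T\ge\eta T\Big(\theta-\frac{yf(x)}2\Big).
\]
Since $(\ln v)_+\le\ln(1+v)$, and $\eta T\ge1/\eta$, these two estimates yield
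\begin{equation}\label{eq:point}
\Big(\theta-\frac{yf(x)}2\Big)_+\le\eta\epsilon+\frac1T\sum_tw_tr_t.
\end{equation}

Now average over $S$. By \eqref{eq:base} and $w_t\le1$,
\begin{equation}\label{eq:round}
E_S[w_tr_t]=E_S[w_t]\big(\err_{D_t}(g_t)-b\big)\le a\min_{h\in H}E_S\big[w_t\mathbf 1[h(x)\ne y]\big]\le a\,\err_S(H).
\end{equation}
Substituting this into the average of \eqref{eq:point} and dividing by $\theta$ proves the second inequality of \eqref{eq:hinge}. The first holds because $yf(x)\le0$ whenever $\sign f$ errs. Finally, $w_t$ is determined by the earlier iterations, so if \eqref{eq:base} holds in conditional expectation, so does \eqref{eq:round}.
\end{proof}

For a $\beta$-weak agnostic learner, take $a=1$, $b=\beta$ and $\eta=\gamma/4$. After $\lceil16\ln(1/\epsilon)/\gamma^2\rceil$ calls, the majority vote has error at most $2\err_S(H)/\gamma+\epsilon/2$ on $S$. This is the centralized guarantee of \cite[Theorem~2]{CBC}.

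\subsection{Agnostic boosting: distributed version}

An entity that knows $g_t$ can update its own weights, so only step~2 of Algorithm~\ref{alg:central} needs communication. The center will carry out that step on a small sample from $D_t$. When $\beta\le1/4$, one call to the weak learner on this sample suffices (see the remark at the end of the section). To treat all $\beta$ together, we let the center boost the sample to constant accuracy, which costs no communication.

\begin{lemma}\label{lem:center}
From $m=O(d/\gamma^2)$ independent examples of any distribution $P$, and with $T_0=O(1/\gamma^2)$ calls to a $\beta$-weak agnostic learner, one can compute $h_1,\dots,h_{T_0}\in H$ such that $g=\clip\big(\frac{5}{8\gamma T_0}\sum_jh_j\big)$ satisfies
\[
\EE\,\err_P(g)\le\frac{5}{8\gamma}\err_P(H)+\frac1{40}.
\]
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:central} on the sample $R$, using the weak learner and the parameters $(b,\eta,\epsilon)=(\beta,\gamma/10,1/5)$. Then $a=1$ and $\theta=4\gamma/5$, and $g=\clip(f/(2\theta))$ for the output $f\in\conv(H)$. The loss of $g$ on $(x,y)$ is $\varphi(yf(x))$, where
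\[
\varphi(u)=\frac12\Big(1-\clip\frac{u}{2\theta}\Big)\le\frac12\Big(1-\frac u{2\theta}\Big)_+.
\]
Theorem~\ref{thm:central} therefore gives $\err_R(g)\le\frac5{8\gamma}\err_R(H)+\frac1{80}$. The function $\varphi$ is $(1/\gamma)$-Lipschitz, so for $m=\lceil(80C)^2d/\gamma^2\rceil$, Fact~\ref{fact:rad} gives $\EE[\err_P(g)-\err_R(g)]\le\frac1{80}$. To finish, note that $\EE\,\err_R(H)\le\inf_{h\in H}\EE\,\err_R(h)=\err_P(H)$.
\end{proof}

Algorithm~\ref{alg:dist} is Algorithm~\ref{alg:central} with this base learner.

\begin{algorithm}[ht]
\caption{Distributed agnostic boosting}
\label{alg:dist}
\begin{algorithmic}
\STATE \textbf{Input:} A sample $S$, split into parts $S_1,\dots,S_k$ held by the entities.
\STATE \textbf{Initialization:} Set $b=\eta=1/40$, $T=\lceil\ln(1/\epsilon)/\eta^2\rceil$, and $v_1(z)=\epsilon$ for every $z\in S$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Each entity $i$:} Report $W_i=\sum_{z\in S_i}w_t(z)$, where $w_t=v_t/(1+v_t)$.
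\STATE \textbf{Center:} Draw $m$ independent indices with probabilities proportional to $W_1,\dots,W_k$. Tell each entity how often its index was drawn.
\STATE \textbf{Each entity $i$:} Return that many examples, drawn independently from $S_i$ in proportion to $w_t$.
\STATE \textbf{Center:} Compute $g_t$ from these examples by Lemma~\ref{lem:center}, and broadcast its $T_0$ hypotheses.
\STATE \textbf{Each entity $i$:} Apply step~3 of Algorithm~\ref{alg:central} to $S_i$.
\ENDFOR
\STATE \textbf{Output:} The classifier $\sign f$, where $f=\frac1T\sum_tg_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix a failure probability $\delta\in(0,1/2]$. Given a $\beta$-weak agnostic learner, there is a distributed algorithm that, with probability at least $1-\delta$, outputs a binary classifier $\hat h$ with
\[
\err_D(\hat h)\le\frac{2\err_D(H)}{1/2-\beta}+\epsilon.
\]
It uses $O\big(\frac{\log(1/\epsilon)}{(1/2-\beta)^2}\big)$ rounds, each communicating $O(d)$ examples and $O(kd)$ further words. Counting calls to the weak learner and evaluations of its hypotheses as single steps, it runs in time polynomial in $k$, $d$, $1/\gamma$ and $1/\epsilon$. If $\delta$ is not treated as a constant, the communication per round is multiplied by $O(\log(1/\delta))$.
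\end{theorem}

Since $\beta^{-2}\ln(1/\beta)>1$ for all $\beta<1/2$, these costs are within the bounds~\eqref{eq:old}.

\begin{proof}
The center draws $n$ independent uniform indices from $[k]$, with $n$ chosen below, and tells each entity its count. Entity $i$ draws that many examples from $D_i$ and keeps them. Together these form a sample $S$ of $n$ independent examples from $D$.

\emph{Error on $S$.} Fix $S$ and run Algorithm~\ref{alg:dist}. Conditioned on the earlier iterations, the $m$ examples received in iteration $t$, listed in the order of the drawn indices, are independent with distribution $D_t$. By Lemma~\ref{lem:center}, Theorem~\ref{thm:central} applies with $a=5/(8\gamma)$ and $\theta=17/40$. Hence
\begin{equation}\label{eq:mean}
\EE\,\err_S(\sign f)\le\frac{3\err_S(H)}{2\gamma}+\frac\epsilon6.
\end{equation}
By Markov's inequality, with probability at least $1/4$ the error is at most $4/3$ times this bound. Run $\lceil4\ln(3/\delta)\rceil$ independent copies in parallel. The entities report each copy's number of mistakes, and the center takes as $\hat h$ the output with the fewest in total. With probability at least $1-\delta/3$,
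\begin{equation}\label{eq:train}
\err_S(\hat h)\le\frac{2\err_S(H)}\gamma+\frac\epsilon4.
\end{equation}

\emph{Error on $D$.} Every possible output is one fixed Boolean function applied to $N=TT_0=O(\log(1/\epsilon)/\gamma^2)$ members of $H$. By Fact~\ref{fact:vc}, the bound $\err_D(\hat h)\le\err_S(\hat h)+\epsilon/4$ fails with probability at most $4(2n+1)^{dN}e^{-n\epsilon^2/128}$. Next, apply Hoeffding's inequality to a fixed $h\in H$ with $\err_D(h)\le\err_D(H)+\gamma\epsilon/8$. It shows that $\err_S(H)\le\err_D(H)+\gamma\epsilon/4$ fails with probability at most $e^{-n\gamma^2\epsilon^2/32}$. Both probabilities are at most $\delta/3$ for a suitable $n=\tilde O\big(d\log(1/\epsilon)/(\gamma\epsilon)^2\big)$, where $\tilde O$ hides logarithms of $d$, $1/\gamma$, $1/\epsilon$ and $1/\delta$. Together with \eqref{eq:train}, the two bounds give $\err_D(\hat h)\le2\err_D(H)/\gamma+\epsilon$.

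\emph{Cost.} Each copy has $T=O(\log(1/\epsilon))$ iterations. An iteration sends $O(k)$ numbers and $m=O(d/\gamma^2)$ examples, and broadcasts $T_0=O(1/\gamma^2)$ hypotheses. Sending the examples $d$ at a time and the hypotheses one at a time turns it into $O(1/\gamma^2)$ rounds of $O(d)$ examples and $O(kd)$ words. The initial and final counts take $O(k)$ words per copy. The computation consists of sampling, updating weights and evaluating votes on $n$ or $m$ examples, so it takes polynomial time.
\end{proof}

\noindent\textbf{Remark.} When $\beta\le1/4$, the inner boosting can be skipped. Let $g_t$ be the result of one call to the weak learner on $m=O(d)$ sampled examples. Fact~\ref{fact:rad} with $\varphi(u)=(1-u)/2$, which is the ordinary VC bound, gives \eqref{eq:base} in expectation with $a=1$ and $b=\beta+1/40$. With this $b$ and $\eta=1/40$, we have $\theta=\gamma-3/40\ge7\gamma/10\ge7/40$. So \eqref{eq:mean} holds and the rest of the proof applies with $T_0=1$. The output is then a plain majority vote.

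\section{Conclusions}

We have proved the guarantee of Chen, Balcan and Chau with a booster whose weights evolve separately on each example. The boosting argument consists of the pointwise inequality~\eqref{eq:point} and the bound~\eqref{eq:round}, which uses only that the weights are at most one. The rest is standard sampling.

Messages were split in the proof of Theorem~\ref{thm:main} only to meet the per-round budget of~\cite{CBC}. Without splitting, the same total communication fits in $O(\log(1/\epsilon))$ rounds, however close $\beta$ is to $1/2$. Like the algorithm of~\cite{CBC}, ours takes $\beta$ as an input. It would be interesting to find an equally simple local rule that adapts to the accuracy the weak learner actually achieves.

\begin{thebibliography}{99}
\small

\bibitem{BBFM} M.-F. Balcan, A. Blum, S. Fine and Y. Mansour. Distributed learning, communication complexity and privacy. In \emph{COLT}, 2012.

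\bibitem{BHK} B. Barak, M. Hardt and S. Kale. The uniform hardcore lemma via approximate Bregman projections. In \emph{SODA}, 2009.

\bibitem{BLM} S. Ben-David, P. M. Long and Y. Mansour. Agnostic boosting. In \emph{COLT}, 2001.

\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem{BCHM} N. Brukhim, X. Chen, E. Hazan and S. Moran. Online agnostic boosting via regret minimization. In \emph{NeurIPS}, 2020. arXiv:2003.01150.

\bibitem{BCS} M. Bun, M. L. Carmosino and J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. In \emph{COLT}, 2020. arXiv:2002.01100.

\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

\bibitem{CBC} S.-T. Chen, M.-F. Balcan and D. H. Chau. Communication efficient distributed agnostic boosting. In \emph{AISTATS}, 2016. arXiv:1506.06318.

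\bibitem{CSS} M. Collins, R. E. Schapire and Y. Singer. Logistic regression, AdaBoost and Bregman distances. \emph{Machine Learning}, 48:253--285, 2002.

\bibitem{EKMW} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72:21--37, 2008.

\bibitem{Feldman} V. Feldman. Distribution-specific agnostic boosting. In \emph{ICS}, 2010. arXiv:0909.2927.

\bibitem{FMM} Y. Filmus, I. Mehalel and S. Moran. A resilient distributed boosting algorithm. In \emph{ICML}, 2022. arXiv:2206.04713.

\bibitem{Freund} Y. Freund. An improved boosting algorithm and its implications on learning complexity. In \emph{COLT}, 1992.

\bibitem{Gavinsky} D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. \emph{Journal of Machine Learning Research}, 4:101--117, 2003.

\bibitem{HW} M. Herbster and M. K. Warmuth. Tracking the best linear predictor. \emph{Journal of Machine Learning Research}, 1:281--309, 2001.

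\bibitem{Kale} S. Kale. Boosting and hard-core set constructions: a simplified approach. \emph{Electronic Colloquium on Computational Complexity}, TR07-131, 2007.

\bibitem{SNL} A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. In \emph{NIPS}, 2014.

\bibitem{Sauer} N. Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem{Servedio} R. A. Servedio. Smooth boosting and learning with malicious noise. \emph{Journal of Machine Learning Research}, 4:633--648, 2003.

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\end{thebibliography}

\end{document}
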